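# BLOCKWISE STEIN ESTIMATION AND THE EXACT ADAPTIVE RISK IN ILL-POSED INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

We find the exact asymptotics of the adaptive risk for linear inverse problems in Gaussian white noise, with no parametric assumption on the singular values or on the smoothness. The risk is the larger of Pinsker's bound and the maximal energy of a signal subject to a Kullback–Leibler constraint. One estimator attains it uniformly over all ellipsoids with monotone weights, and over more general classes. The regularity condition imposed on the singular values is necessary for such an estimator to exist.

*Key words and phrases:* ill-posed problems, sharp adaptation, constrained minimax risk, blockwise Stein estimator.

**1. Introduction.** The accuracy with which a linear operator equation can be solved from noisy data depends on whether the smoothness of the solution is known. In the singular basis of the operator, the white noise version of the problem is to estimate $\theta\in\ell^2$ from
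$$y_k=b_k\theta_k+\varepsilon\xi_k,\qquad k=1,2,\dots \tag{1}$$
Here $b_1\ge b_2\ge\dots>0$ and $\varepsilon>0$ are known, and the $\xi_k$ are independent standard normal variables. Write $R(\hat\theta,\theta)=\mathbf E_\theta\|\hat\theta-\theta\|^2$ and $R(\hat\theta,\Theta)=\sup_{\theta\in\Theta}R(\hat\theta,\theta)$.

Exact constants for adaptation over ellipsoids have been obtained regime by regime.

1°. For polynomial $b_k$, the minimax bound of Pinsker [17] is attained adaptively. See Efromovich and Pinsker [10] for direct observations, and Cavalier and Tsybakov [7] and Cavalier, Golubev, Picard, and Tsybakov [6] for inverse problems.

2°. For exponential $b_k$ and much less smooth signals, the bias dominates and a deterministic cut-off is sharp adaptive. See Efromovich [9] and, for density deconvolution, Butucea and Tsybakov [3].

3°. When both $b_k$ and the axes of the ellipsoid decay geometrically, the minimax risk was studied by Golubev and Khasminskii [14], and Tsybakov [18] showed that adaptation costs a logarithmic factor. The exact constant is due to Cavalier, Golubev, Lepski, and Tsybakov [5], whose paper is the closest to ours. It is the value of a linear program and is attained by thresholding over running blocks. Their upper bound allows subexponential factors in both sequences, while their lower bound is for pure exponentials.

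Later, Golubev [12], Cavalier and Golubev [4], and Golubev [13] proved oracle inequalities for penalized empirical risk minimization. The inequality of [13] holds for every spectrum, and its penalty cannot be reduced for exponential spectra. Its benchmark is the best penalized risk in one ordered family of linear smoothers, so in general it does not identify the best constant among all estimators. The results of Li and Werner [16] on Lepski-type rules concern rates.

We prove one formula for the exact adaptive risk that applies in all three regimes and between them (Theorems 1 and 2). It holds uniformly over smoothness classes, and for any prescribed bound on the risk at the origin that is small compared with the risk over the class. We also characterize the operators for which a single estimator can be sharp on all classes (Theorem 3).

The constant of [5] is a special case. Even in that setting we get more: the lower bound extends to subexponential factors, and for a bounded range of smoothness the optimal constant is strictly smaller than that of [5]. Here are two problems outside that setting.

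Example 1. A harmonic function in the unit ball of $\mathbf R^3$ is observed in white noise on the sphere of radius $r_0<1$, and its boundary values are to be recovered. The singular value $r_0^l$ has multiplicity $2l+1$. The planar problem is Example 1 of [5]. In three dimensions the linear program is replaced by two competing concave programs.

Example 2. An initial temperature on the sphere $S^3$ is to be recovered from a noisy observation at time $\tau$. The singular value $\exp(-\tau l(l+2))$ has multiplicity $(l+1)^2$. Adaptation to the degree of a spherical polynomial turns out to multiply the risk by $\max(1,u_\tau)$, where $u_\tau>0$ solves $u-\log(1+u)=4\tau$.

**2. Setting of the problem.** Put $X_k=y_k/b_k=\theta_k+Z_k$. The noise $Z_k$ has variance $v_k=\varepsilon^2b_k^{-2}$. Let $S_k=v_1+\dots+v_k$, with $S_k=0$ for $k\le0$.

Definition 1. The sequence $\{b_k\}$ is *regular* if for every $\eta\in(0,1)$ there is an integer $n(\eta)\ge1$ such that, for all $k$,
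$$v_k\ge\eta S_k\quad\Longrightarrow\quad S_{k-n(\eta)}\le\eta S_k. \tag{2}$$

In words, whenever one coordinate carries a fixed share of the accumulated variance, boundedly many coordinates carry almost all of it. The condition does not involve $\varepsilon$.

It holds if $v_k/S_k\to0$, since then only finitely many $k$ satisfy the premise. It also holds if $\liminf v_{k+p}/v_k>1$ for some $p$, since then $S_k\ge2S_{k-p'}$ for some $p'$ and all $k$. In particular, it holds whenever $b_k/b_{k+1}$ has a limit in $[1,\infty]$.

For a summable sequence $t\ge0$ write $t[i]=\sum_{k\ge i}t_k$, and call $|t|=t[1]$ its mass. Put $\theta^2=(\theta_k^2)$ and $\Theta^2=\{\theta^2:\theta\in\Theta\}$.

Definition 2. A nonempty set $\Theta\subset\ell^2$ is a *monotone class* if, together with any $\theta$, it contains
$$\Theta_\theta=\{\vartheta:\ \vartheta^2[i]\le\theta^2[i]\text{ for all }i\}.$$

By summation by parts, every ellipsoid $\{\sum a_k\theta_k^2\le L\}$ with nondecreasing $a_k\in[0,\infty]$ is a monotone class. So are the bodies $\{\theta^2[i]\le Li^{-2s}\text{ for all }i\}$ studied by Ermakov [11], and all unions and intersections of monotone classes. Convexity is not required.

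All these classes contain $0$. Good behavior on the smoothest classes of a scale therefore forces a small risk at the origin. This leads to the constrained minimax risk
$$R_B(\Theta)=\inf\{R(\hat\theta,\Theta):\ R(\hat\theta,0)\le B\},\qquad B>0.$$
Risks of this kind were studied by Bickel [1]. Their role in adaptation goes back to Lepski [15] and Brown and Low [2]. For a scale containing arbitrarily smooth classes, the natural choice is $B=\varepsilon^2$.

Define
$$F(t)=\sum_k\frac{t_kv_k}{t_k+v_k},\qquad I(t)=\sum_k\varphi(t_k/v_k),\qquad \varphi(u)=\frac{u-\log(1+u)}2.$$
Under the prior $\bigotimes\mathscr N(0,t_k)$, the Bayes risk is $F(t)$, and the Kullback–Leibler divergence of the law of the data from pure noise is $I(t)$. With $\sup\varnothing=0$, set
$$P(\Theta)=\sup_{t\in\Theta^2}F(t),\qquad U_B(\Theta)=\sup\Big\{|t|:\ t\in\Theta^2,\ I(t)\le\log\frac{|t|}B\Big\},$$
$$\Psi_B(\Theta)=\max\{B,\ P(\Theta),\ U_B(\Theta)\}. \tag{3}$$
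For an ellipsoid, $P$ is Pinsker's bound. To interpret $U_B$, note that an estimator with risk $B$ at zero can have squared norm of order $|t|$ under pure noise only with probability $O(B/|t|)$. Thus $U_B$ is the largest energy that escapes tests of that level.

**3. Adaptive estimator and its optimality.** Let $\{b_k\}$ be regular. Choose an integer $m_0$ and a sequence $\delta_m\to0$, $m\ge m_0$, such that
$$\delta_m\le10^{-3},\qquad 0.99\,\delta_m\le\delta_{m+1}\le\delta_m,\qquad m\ge\delta_m^{-30}\,n(\delta_m^{30}). \tag{4}$$
For instance, start from $10^{-3}$ and multiply by $0.99$ whenever the last inequality permits. Put $T_m=B\mathrm e^m$. For each level $m$ we define an estimator and a test, writing $\delta=\delta_m$ and $T=T_m$. For an index set $J$, let $X_J$ be the restriction of $X$ to $J$, and let $V_J=\sum_{k\in J}v_k$.

*The estimator at level $m$.* Split $K_m=\{k:S_k\le T/\delta,\ v_k\le\delta^{29}T\}$ into *Stein blocks* according to the value of $\lceil S_k/(\delta^{14}T)\rceil$. On each such block set
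$$\hat\theta^m_J=\big(1-V_J/\|X_J\|^2\big)_+X_J,$$
and set $\hat\theta^m_k=0$ outside $K_m$.

*The test at level $m$.* Let $p_{km}=S_k+mv_k$ and $H_m=\{k:p_{km}\le\delta T\}$, except that $H_{m_0}=\varnothing$. Split the window $\Gamma_m=\{k\notin H_m:p_{km}\le\delta^{-5}T\}$ into *test blocks* according to the value of $\lceil p_{km}/(\delta^3T)\rceil$. With $G=m/(\delta T)$, put
$$\Lambda_m(X)=\sum_J\ \sup_{0\le g\le G}\ \frac12\Big(g\|X_J\|^2+\sum_{k\in J}\log(1-gv_k)\Big). \tag{5}$$
The sum is over test blocks, and the logarithm of a nonpositive number is $-\infty$. Test $m$ rejects if $\Lambda_m(X)>(1+5\delta)m$.

Let $\hat m$ be the largest level whose test rejects, and define
$$\theta^*=\hat\theta^{\hat m}.$$
If no test rejects, put $\hat m=m_0-1$ and $\theta^*=0$. We shall see that $\hat m$ is finite almost surely.

Blockwise shrinkage comes from [10] and [7], and selection of the last significant level from [15]. Pooling the evidence of neighboring coordinates is the idea behind the running blocks of [5]. The function $\varphi$ appears, in another variable, in the calibration of the penalty in [13].

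**Theorem 1.** *Let $\{b_k\}$ be regular. There is a bounded function $\omega$, depending only on $n(\cdot)$ and the choice* (4)*, such that $\omega(x)\to0$ as $x\to\infty$ and the following holds. For all $\varepsilon,B>0$ we have $R(\theta^*,0)\le B$, and for every monotone class with $\Psi_B(\Theta)<\infty$,*
$$R(\theta^*,\Theta)\le(1+\omega(x))\,\Psi_B(\Theta),\qquad x=\log\frac{\Psi_B(\Theta)}B. \tag{6}$$

Remark 1. Taking $\Theta=\Theta_\theta$ gives a bound for each individual signal. When $x$ stays bounded, (6) holds only up to a constant factor. The exponents in the construction are not optimized: $m_0$ is very large and $\omega$ decreases slowly, so this tuning is not meant for practical use.

The next theorem shows that (6) cannot be improved on any class, even by an estimator designed for that class.

**Theorem 2.** *Let $\{b_k\}$ be regular. The function $\omega$ can be chosen so that, for all $\varepsilon,B,\Theta,x$ as in Theorem* 1*, all $\eta\in[0,1]$ and every estimator $\hat\theta$,*
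$$R(\hat\theta,0)\le B\mathrm e^{\eta x}\quad\Longrightarrow\quad R(\hat\theta,\Theta)\ge(1-\eta-\omega(x))\,\Psi_B(\Theta). \tag{7}$$

Hence $R_B(\Theta)/\Psi_B(\Theta)\to1$ uniformly as $\Psi_B(\Theta)/B\to\infty$. Moreover, gaining a constant factor over $\theta^*$ on one class costs a power of $\Psi_B(\Theta)/B$ at the origin. Since $\Psi_B(\Theta)=\sup_{\theta\in\Theta}\Psi_B(\Theta_\theta)$, the two theorems also determine all attainable families of risks.

**Corollary 1.** *Let $\{b_k\}$ be regular. Let $B$, a family of monotone classes $\Theta_i$, and numbers $\psi_i$ depend on $\varepsilon$ in any way such that $\inf_i\psi_i/B\to\infty$ as $\varepsilon\to0$. An estimator with*
$$R(\hat\theta,0)\le B,\qquad \limsup_{\varepsilon\to0}\ \sup_iR(\hat\theta,\Theta_i)/\psi_i\le1$$
*exists if and only if $\limsup_{\varepsilon\to0}\sup_i\Psi_B(\Theta_i)/\psi_i\le1$. In that case $\theta^*$ is such an estimator.*

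Regularity is exactly the condition under which one estimator attains $R_B$ on all classes.

**Theorem 3.** *Suppose that $\{b_k\}$ is not regular, and fix $\varepsilon$. There are numbers $B_n>0$ and ellipsoids $\Theta_n\subset\Theta_n'$ with nondecreasing weights such that $R_{B_n}(\Theta_n)/B_n\to\infty$ and*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \max\Big\{\frac{R(\hat\theta,\Theta_n)}{R_{B_n}(\Theta_n)},\ \frac{R(\hat\theta,\Theta_n')}{R_{B_n}(\Theta_n')}\Big\}>1.$$

We now evaluate (3) for two exponentials with multiplicities. Let the coordinates form consecutive groups of nondecreasing sizes $d_l$, with $d_l/l\to c\in[0,\infty)$. In group $l$ let the variance be $v(l)$ and the ellipsoid weight be $a(l)$, where
$$v(l)=\varepsilon^2r_l\mathrm e^{\rho l},\qquad a(l)=q_l\mathrm e^{\alpha l},\qquad \rho,\alpha>0.$$
Assume that both sequences are positive and nondecreasing, and that $r_{l+1}/r_l\to1$ and $q_{l+1}/q_l\to1$. Then $\{b_k\}$ is regular. Put $\Theta(\alpha,L)=\{\sum a_k\theta_k^2\le L\}$ and $\gamma=\alpha+\rho$.

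For $\beta\ge0$ and $E>0$ define
$$A_\beta(E)=\sup\Big\{\sum_j\mathrm e^{\rho j}\nu_j:\ \sum_j\Big(\nu_j-\beta\log\big(1+\tfrac{\nu_j}\beta\big)\Big)\le1\Big\},\qquad A'_\beta(E)=\sup\sum_j\mathrm e^{\rho j}\frac{\beta\nu_j}{\beta+\nu_j}.$$
Both suprema are over $\nu_j\ge0$, $j\in\mathbf Z$, with $\sum_j\mathrm e^{\gamma j}\nu_j\le E$. Terms with a factor $\beta$ are zero when $\beta=0$.

**Corollary 2.** *Let $B=\varepsilon^{2\lambda+o(1)}$ with $\lambda>\alpha/\gamma$. Take any $x\sim2(\lambda-\alpha/\gamma)\log(1/\varepsilon)$, and any integers $W=W_\varepsilon$ for which $E=L/(2x\,v(W)a(W))$ stays between two positive constants. Then, as $\varepsilon\to0$,*
$$R(\theta^*,\Theta(\alpha,L))\sim R_B(\Theta(\alpha,L))\sim2x\,v(W)\max\{A_\beta(E),A'_\beta(E)\},\qquad \beta=\frac c{2(\lambda\gamma-\alpha)}. \tag{8}$$
*The function $A_0$ is the piecewise linear interpolant of $E^{\rho/\gamma}$ at the nodes $\mathrm e^{\gamma j}$, $j\in\mathbf Z$.*

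Example 1 with $B=\varepsilon^2$ is the case $\rho=2\log(1/r_0)$, $\beta=1/\rho$.

Remark 2. Take $d_l=1$, $B=\varepsilon^2$, $W=W^*$ and $x=\rho W^*$, where $W^*$ is the adaptive bandwidth of [5]. Then $E$ is their $E^*$, and (8) is their risk $\psi_\varepsilon(\alpha,L)=\varepsilon^{2\alpha/\gamma+o(1)}$. Their sequences are only eventually monotone, but this is harmless. Finitely many coordinates can be estimated by $X_k$ in the upper bound, at a cost $O(\varepsilon^2)$, and set to zero in the lower bound.

By (7), an estimator that beats $\psi_\varepsilon$ by a constant factor on one class has $R(\hat\theta,0)\ge\varepsilon^{2-\kappa}$ for some $\kappa>0$. It therefore loses a power of $1/\varepsilon$ for all large $\alpha$. This removes the assumption $r_k=q_k=1$ from Theorem 3 of [5].

Remark 3. Keep $d_l=1$, but suppose that the smoothest class of interest is $\bar\Theta=\Theta(\bar\alpha,\bar L)$. Take $B=P(\bar\Theta)$. This has the order of the minimax risk on $\bar\Theta$ by [8], and $\lambda=\bar\alpha/(\bar\alpha+\rho)$. We check in Section 4.4 that $\Psi_B(\bar\Theta)\le40B$, so $\theta^*$ has no logarithmic loss on $\bar\Theta$. For $\alpha<\bar\alpha$, (8) with $x=h\rho W^*$ gives
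$$\frac{R(\theta^*,\Theta(\alpha,L))}{\psi_\varepsilon(\alpha,L)}\sim\frac{hA_0(E^*/h)}{A_0(E^*)},\qquad h=1-\frac{\alpha+\rho}{\bar\alpha+\rho}.$$
No estimator that is rate optimal on $\bar\Theta$ does better. For pure exponentials, Theorem 2 and Lemma 5 of [5] give the bounds $1$ and $h$ for the corresponding two-class problem. The exact ratio stays strictly between them: it is continuous and periodic in $\log E^*$, $A_0(E)$ strictly increases, and $A_0(E)/E$ strictly decreases.

**4. Proofs.** In Sections 4.1 and 4.2, $C$ stands for absolute constants. The function $\varphi$ is convex, $\varphi(0)=0$, $0\le\varphi'\le1/2$, and
$$\frac{u^2}{4(1+u)}\le\varphi(u)\le\frac{u^2}4,\qquad u\le4\varphi(u)\ \text{ for }u\ge3. \tag{9}$$

For $a>0$, define the *trimmed* sequence $t^{(a)}$ by $t^{(a)}[i]=(t[i]-a)_+$. It has finite support, and $0\le t_k^{(a)}\le t_k$. Trimming does not increase $I$, and it lowers $|t|$ and $F(t)$ by at most $a$. For a monotone class,
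$$\theta\in\Theta,\quad t[i]\le\theta^2[i]+a\ \text{ for all }i\quad\Longrightarrow\quad t^{(a)}\in\Theta^2. \tag{10}$$
To *spread* a mass over a set of indices means to distribute it in proportion to $v_k$.

**4.1. Proof of Theorem 1.**

**Lemma 1.** *Let $\Theta$ be a monotone class, $\theta\in\Theta$, $\psi\ge\Psi_B(\Theta)$ and $x=\log(\psi/B)>0$.*

(a) *If $t\in\Theta^2$ and $|t|>\psi$, then $I(t)\ge x|t|/\psi$.*

(b) *If $v_N\ge\psi/x$, then $\theta^2[N]\le\psi$.*

(c) *If $S_N>\psi$, then $\theta^2[N]\le\psi/(1-\psi/S_N)$. This needs only $\psi\ge P(\Theta)$.*

(d) *If $w$ is obtained from $t$ by adding a mass $a$ spread over $[1,N]$, then $F(t)+a\le(1+2a/S_N)F(w)$.*

(e) *Assume* (2)*. Let $0<\delta<1$, $S_N\le\psi/\delta$, $v_N>\delta^{29}\psi$ and $x\ge\delta^{-29}n(\delta^{30})$. Then some $N_0\le N$ satisfies $S_{N_0-1}\le2\delta\psi$ and $v_{N_0}\ge\psi/x$.*

Proof. (a) For $\psi/|t|<z\le1$, the sequence $zt\in\Theta^2$ has mass greater than $\psi\ge U_B$. Hence $x<I(zt)\le zI(t)$. Let $z\downarrow\psi/|t|$.

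(b) Place the mass $\theta^2[N]$ at $N$. This sequence is in $\Theta^2$ and has $I\le x\theta^2[N]/(2\psi)$. Apply (a).

(c) Spread $a=\theta^2[N]$ over $[1,N]$. The result is in $\Theta^2$, so $aS_N/(a+S_N)\le\psi$.

(d) For $f(u)=u/(1+u)$ and $z=a/S_N$,
$$f(u+z)-f(u)=z(1-f(u))(1-f(u+z))\ge z(1-2f(u+z)).$$
Take $u=t_k/v_k$, multiply by $v_k$, and sum over $k\le N$.

(e) Put $n=n(\delta^{30})$. Since $v_N\ge\delta^{30}S_N$, we have $S_{N-n}\le\delta\psi$. Let $N_0$ be the first index with $v_k>\delta^{29}\psi/n$. Then $N_0\le N$, $v_{N_0}\ge\psi/x$, and $S_{N_0-1}\le S_{N-n}+\delta^{29}\psi$. ∎

Write $e_J=\|\theta_J\|^2$ and, summing over the Stein blocks of level $m$,
$$O_m=\sum_J\frac{e_JV_J}{e_J+V_J}+\sum_{k\notin K_m}\theta_k^2.$$
Bound the summand by $V_J$ if $J$ meets $[1,i]$, and by $e_J$ otherwise. This gives
$$O_m\le S_i+\delta_m^{14}T_m+\theta^2[i+1],\qquad i\in K_m\cup\{0\}. \tag{11}$$

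**Lemma 2.** *There are random variables $\zeta_m\ge0$ such that $\|\hat\theta^m-\theta\|\le O_m^{1/2}+\zeta_m$ and $(\mathbf E\zeta_m^{2q})^{1/q}\le400\,q\,\delta_m^{14}T_m$ for all integers $q\ge1$.*

Proof. Fix a Stein block and put $V=V_J$, $a=\|\theta_J\|$. Let $Z_\parallel$ be the component of $Z_J$ along $\theta_J$ (along any fixed direction if $a=0$). Let $Z_\perp$ be the norm of the orthogonal component. In a plane containing both vectors, $\theta_J=(a,0)$ and $X_J=(a+Z_\parallel,Z_\perp)$.

The map $y\mapsto(1-V/\|y\|^2)_+y$ is 2-Lipschitz, since its Jacobian has eigenvalues $1\pm V/\|y\|^2$ where $\|y\|^2>V$. It sends $(a,\sqrt V)$ to a point at squared distance $a^2V/(a^2+V)$ from $(a,0)$. Therefore
$$\|\hat\theta_J^m-\theta_J\|\le\Big(\frac{e_JV}{e_J+V}\Big)^{1/2}+\zeta_J,\qquad \zeta_J=4|Z_\parallel|+2\big|\|Z_J\|-\sqrt V\big|.$$

Let $\sigma^2=\delta_m^{29}T_m$. By Gaussian concentration, each of $|Z_\parallel|$ and $\big|\|Z_J\|-\mathbf E\|Z_J\|\big|$ exceeds $z\sigma$ with probability at most $2\mathrm e^{-z^2/2}$. Each thus has $L^{2q}$-norm at most $2\sigma\sqrt q$. The Gaussian Poincaré inequality gives $0\le\sqrt V-\mathbf E\|Z_J\|\le\sigma$. Hence $\zeta_J$ has $L^{2q}$-norm at most $14\sigma\sqrt q$.

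There are at most $2\delta_m^{-15}$ blocks. Put $\zeta_m^2=\sum_J\zeta_J^2$ and apply Minkowski's inequality. ∎

In the next two lemmas $\delta=\delta_m$, $T=T_m$, and $J$ ranges over test blocks. There are at most $2\delta^{-8}$ of them. On each, $S_k$ and $mv_k$ vary by at most $\delta^3T$, and $V_J\le2\delta^3T$ by (4). Put $\bar v_J=\max_{k\in J}v_k$.

**Lemma 3.** (a) *If $\|\theta_{\Gamma_m}\|^2\le\delta^{11}T$, then test $m$ rejects with probability at most $2\mathrm e^{-(1+\delta)m}$.*

(b) *If test $m$ does not reject, then $\|X_{H_{m+1}\setminus H_m}\|^2\le27\delta T$.*

Proof. (a) Let $\ell_J$ be the summands of $\Lambda_m(Z)$. For each $g<1/\bar v_J$, the exponential of the expression under the supremum has mean one. So this expression exceeds $z$ with probability at most $\mathrm e^{-z}$. These events are nested, being half-lines in $\|Z_J\|^2$. Thus $\mathbf P(\ell_J>z)\le\mathrm e^{-z}$ and $\mathbf E\,\mathrm e^{(1-\delta)\ell_J}\le1/\delta$. By independence and (4),
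$$\mathbf P\{\Lambda_m(Z)>(1+4\delta)m\}\le\delta^{-2\delta^{-8}}\mathrm e^{-(1+2\delta)m}\le\mathrm e^{-(1+\delta)m}.$$

The variable $Y=\sum_J\min(G,1/\bar v_J)\|Z_J\|^2$ is a combination of the $\xi_k^2$ with weights in $[0,1]$, and $\mathbf EY\le m\delta^{-6}$. Hence $\mathbf E\,\mathrm e^{Y/4}\le\mathrm e^{\mathbf EY/2}$ and $\mathbf P(Y>10m\delta^{-6})\le\mathrm e^{-2m}$.

Outside this event, the inequality $\|X_J\|^2\le(1+\delta^8)\|Z_J\|^2+2\delta^{-8}e_J$ gives
$$\Lambda_m(X)\le\Lambda_m(Z)+\tfrac12\delta^8Y+\delta^{-8}G\|\theta_{\Gamma_m}\|^2\le\Lambda_m(Z)+6\delta^2m.$$
Since $6\delta^2\le\delta$, (a) follows.

(b) The blocks meeting $H_{m+1}$ cover $H_{m+1}\setminus H_m$, and $p_{km}\le3\delta T$ on them. In (5) take $g=G/10$ on these blocks and $g=0$ elsewhere. Then $gv_k\le0.3$, so $\log(1-gv_k)\ge-2gv_k$ and
$$(1+5\delta)m\ge\frac m{20\delta T}\big(\|X_{H_{m+1}\setminus H_m}\|^2-6\delta T\big).\qquad∎$$

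The main step is the following power bound. Its proof shows that a signal missed by the test can be rearranged, within the class, into one with small $I$.

**Lemma 4.** *Let $\Theta$ be a monotone class, $\psi\ge\Psi_B(\Theta)$ and $\psi\le T\le\mathrm e\psi$. Let $\theta\in\Theta$ and $D=\sum_{k\notin H_m}\theta_k^2$. If $D\ge(1+30\delta)\psi$, then test $m$ fails to reject with probability at most $\delta\psi/D$.*

Proof. Let $g_J$ maximize the concave function
$$g\mapsto ge_J+\sum_{k\in J}\big(gv_k+\log(1-gv_k)\big)$$
on $[0,\min(G,(1-\delta)/\bar v_J)]$. For $k\in J$ put
$$u_k=\frac{g_Jv_k}{1-g_Jv_k}\le\frac1\delta,\qquad t_k=u_kv_k,\qquad h_J=e_J-\sum_{k\in J}t_k,$$
and let $t_k=0$ outside $\Gamma_m$. The derivative of the function at $g_J$ is $h_J$. So $h_J\ge0$, and $h_J>0$ only if $g_J$ is the right endpoint.

Let $\Lambda^\circ\le\Lambda_m(X)$ be the sum (5) evaluated at the points $g_J$. Its mean is
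$$M=I(t)+\tfrac12\sum_Jg_Jh_J.$$
Since $(g_Jv_k)^2\le g_Jt_k=u_k^2/(1+u_k)\le4\varphi(u_k)$,
$$\operatorname{Var}\Lambda^\circ\le\tfrac12\sum_J\sum_{k\in J}(g_Jv_k)^2+\sum_Jg_Je_J\le6M.$$
It suffices to prove
$$M\ge(1-13\delta)\,mD/\psi. \tag{12}$$
Indeed, (12) gives $M-(1+5\delta)m\ge\delta M$. Chebyshev's inequality then bounds the probability in question by $6/(\delta^2M)\le\delta\psi/D$.

Let $N$ be the first index with $p_{Nm}>\delta^{-5}T$, so that $D=\sum_Je_J+\theta^2[N]$. Let $N_1$ be the first index with $S_{N_1}>T/\delta$. By Lemma 1(c), $\theta^2[N_1]\le\psi/(1-\delta)$.

*Case 1: $mv_{N_1}\le\delta^3T$.* Then $N_1<N$. On the blocks meeting $[1,N_1]$ we have $S_k\le2T/\delta$ and $mv_k\le2\delta^3T$. Hence $Gv_k\le2\delta^2$ there, and $\sum(Gv_k)^2\le4m$. These blocks carry energy at least $D-\psi/(1-\delta)\ge27\delta D$.

Compare $g_J$ with $G$ on these blocks and with $0$ on the others. Using $z+\log(1-z)\ge-z^2$ for $0\le z\le1/2$, we get
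$$M\ge\tfrac{27}2G\delta D-2m\ge4mD/\psi-2m\ge mD/\psi.$$

*Case 2: $mv_{N_1}>\delta^3T$.* We may assume $M\le mD/\psi$. Then the remainders $h_J$ of the blocks with $g_J=G$ sum to at most $2M/G\le6\delta D$.

In every other block, add $h_J$ to the first coordinate of $t$ in that block, and call the result $t'$. If $h_J>0$ in such a block, then $g_J=(1-\delta)/\bar v_J<G$. The variance of its first coordinate is then at least $\bar v_J-\delta^2/G\ge(1-2\delta)/g_J$. As $\varphi'\le1/2$,
$$I(t')\le M/(1-2\delta),\qquad |t'|\ge\sum_Je_J-6\delta D.$$

Next we find a sequence $s\ge0$, supported in $[1,N]$, with
$$|s|=\theta^2[N],\qquad \delta I(s/\delta)\le2\delta mD/\psi. \tag{13}$$
If $mv_N\ge T/\delta$, place the whole mass at $N$ and use $\varphi(u)\le u/2$. Otherwise $S_N>(\delta^{-5}-\delta^{-1})T$. Then $N\ge N_1$, $\theta^2[N]\le2T$, and $V=S_N-S_{N_1-1}\ge\delta^{-5}T/2$. Spread the mass over $[N_1,N]$, which has at most $Vm/(\delta^3T)$ points. By (9),
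$$\delta I(s/\delta)\le\frac{Vm}{\delta^3T}\cdot\frac{T^2}{\delta V^2}\le2\delta m,$$
so (13) holds in this case too.

Put $w=(1-\delta)t'+s$. The mass of $t'$ in a block is at most $e_J$, and its mass beyond the first coordinate of the block is at most $V_J/\delta\le2\delta^2T$. Thus $w[i]\le\theta^2[i]+2\delta^2T$ for all $i$.

By (10), trimming $w$ by $2\delta^2T$ gives an element of $\Theta^2$, whose mass is at least $(1-8\delta)D>\psi$. Apply Lemma 1(a) with $x\ge m-1$, and then the convexity of $I$:
$$(1-9\delta)\frac{mD}\psi\le I(w)\le I(t')+\delta I(s/\delta)\le\frac M{1-2\delta}+2\delta\frac{mD}\psi.$$
This proves (12). ∎

Proof of Theorem 1. By (4), for $0\le q\le29$ the sequence $\delta_m^qT_m$ at least doubles at each step. In particular, for any $\theta\in\ell^2$, Lemma 3(a) applies to all large $m$. So $\hat m<\infty$ almost surely.

Whenever Lemma 3(a) applies, Hölder's inequality and Lemma 2 with $q=m$ give
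$$\mathbf E\,\zeta_m^2\mathbf I\{\hat m=m\}\le2400\,\delta_m^{14}Bm\,\mathrm e^{-\sqrt m},\qquad T_m\mathbf P\{\hat m=m\}\le2B\mathrm e^{-\sqrt m}. \tag{14}$$
At $\theta=0$ this holds for all $m$, and $O_m=0$. Summation gives $R(\theta^*,0)\le B$.

Now let $\psi=\max(\Psi_B(\Theta),T_{m_0})$, $x=\log(\psi/B)$, $\mu=\lceil x\rceil$ and $\delta=\delta_\mu$. Fix $\theta\in\Theta$. It is enough to show that $R(\theta^*,\theta)\le(1+C\delta)\psi$. With $O_{m_0-1}=\|\theta\|^2$ and $\zeta_{m_0-1}=0$, Lemma 2 gives
$$\|\theta^*-\theta\|^2\le(1+\delta)O_{\hat m}+2\zeta_{\hat m}^2/\delta. \tag{15}$$

*Levels $m\ge\mu$.* We claim that
$$O_m\le(1+6\delta)\psi+3\delta_m^{13}T_m. \tag{16}$$
Let $N$ be the first index outside $K_m$. If $S_N\le\psi/\delta$, then $v_N>\delta_m^{29}T_m\ge\delta^{29}\psi$. In that case (16) follows from Lemma 1(e), Lemma 1(b), and (11) with $i=N_0-1$.

If $S_N>\psi/\delta$, then $\theta^2[N]\le2\psi$. On each Stein block put $t_k=v_k\min(e_J/V_J,1/\delta_m)$. Obtain $w$ by adding to $t$ the mass $\theta^2[N]$ spread over $[1,N]$. The mass of $t$ in a block is at most $\min(e_J,2\delta_m^{13}T_m)$, so (10) gives $F(w)\le\psi+2\delta_m^{13}T_m$. By Lemma 1(d),
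$$O_m\le(1+\delta)\big(F(t)+\theta^2[N]\big)\le(1+\delta)(1+4\delta)F(w),$$
and (16) follows.

*Levels below $\mu$.* Let $D=\sum_{k\notin H_\mu}\theta_k^2$. By (4), $H_{m+1}\subset K_m$. On the event $\{\hat m<\mu\}$, (11) therefore gives
$$O_{\hat m}\le C\delta\psi+D+\|\theta_{H_\mu\setminus H_{\hat m+1}}\|^2.$$
This also holds for $\hat m=m_0-1$, since $H_{m_0}=\varnothing$.

The set $H_\mu\setminus H_{\hat m+1}$ is covered by the sets $H_{m+1}\setminus H_m$ with $\hat m<m<\mu$, and none of these tests rejects. By Lemma 3(b),
$$O_{\hat m}\le C\delta\psi+D+2\|Z_{H_\mu}\|^2,\qquad \mathbf E\|Z_{H_\mu}\|^2\le3\delta\psi.$$
By Lemma 4, either $D\le(1+30\delta)\psi$ or $D\,\mathbf P\{\hat m<\mu\}\le\delta\psi$. In both cases, (15) and (16) yield
$$R(\theta^*,\theta)\le(1+C\delta)\psi+C\sum_{m\ge m_0}\mathbf E\big(\delta_m^{13}T_m+\zeta_m^2/\delta\big)\mathbf I\{\hat m=m\}. \tag{17}$$

*The remainder.* By Lemma 2 and geometric growth, the terms with $m\le\mu$ sum to at most $C\delta\psi$. A term with $m>\mu$ is at most $C\delta\cdot\delta_m^{12}T_m$. So the terms with $m>\mu$ and $\delta_m^{12}T_m<\psi$ also sum to at most $C\delta\psi$.

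Finally, let $\delta_m^{12}T_m\ge\psi$, and let $N$ be the first index outside $H_m$. Either $S_N>\delta_mT_m/2\ge2\psi$, or $v_N>\delta_mT_m/(2m)\ge\psi/x$. The last inequality uses $m=x+\log(T_m/\psi)\le2x(T_m/\psi)^{1/2}$. By Lemma 1(b) and (c), $\theta^2[N]\le2\psi\le\delta_m^{11}T_m$. Thus (14) applies, and these terms sum to at most $C\delta B$. ∎

**4.2. Proof of Theorem 2.** We first treat the term $U_B$. The change of measure is of the type used in [15], [2] and [5]. Here it is applied to a prior that is deterministic on a few coordinates and Gaussian on the rest.

**Lemma 5.** *Let $\Theta$ be a monotone class, $\theta\in\Theta$, $D=\|\theta\|^2>0$ and $I(\theta^2)\le x$, where $x$ exceeds an absolute constant. If $\eta\ge0$ and $R(\hat\theta,0)\le D\mathrm e^{-(1-\eta)x}$, then*
$$R(\hat\theta,\Theta)\ge(1-\eta-13x^{-1/6})D.$$

Proof. Put $\delta=x^{-1/6}$ and $z=1-\eta-3\delta$. We may assume $z>10\delta$. Let $t=z(\theta^2)^{(\delta D)}$ and $u_k=t_k/v_k$. Then $I(t)\le zx$. By (9), $u_k\le4x$, and the set
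$$\Delta=\{k:\ t_k>D/\sqrt x\ \text{ or }\ u_k>\sqrt x\}$$
has at most $5\sqrt x$ elements.

Let $\vartheta_k=\sqrt{t_k}$ for $k\in\Delta$, and let the other $\vartheta_k$ be independent $\mathscr N(0,t_k)$ variables. Then $\sum\operatorname{Var}\vartheta_k^2\le2\delta^3D^2$. By Kolmogorov's maximal inequality, the event
$$\Omega=\{|\vartheta^2[i]-t[i]|\le\delta D\ \text{ for all }i\}$$
has probability at least $1-2\delta$. On $\Omega$ we have $\|\vartheta\|^2\ge(z-2\delta)D$ and, because of the trimming, $\vartheta\in\Theta_\theta$.

Let $\mathbf Q$ be the marginal law of the data. Under $\mathbf Q$, the variable $\log(d\mathbf Q/d\mathbf P_0)$ is distributed as
$$\sum_{k\in\Delta}\Big(\frac{u_k}2+\sqrt{u_k}\,\xi_k\Big)+\frac12\sum_{k\notin\Delta}\big(u_k\xi_k^2-\log(1+u_k)\big).$$
For large $x$, its mean is $I(t)+\frac12\sum_\Delta\log(1+u_k)\le(z+\delta)x$. By (9), its variance is at most $4x+15\sqrt x+2(1+\sqrt x)x\le3x^{3/2}$. It therefore exceeds $(z+2\delta)x$ with probability at most $3\delta$. Hence
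$$\mathbf Q\{\|\hat\theta\|^2>\delta^2D\}\le3\delta+\mathrm e^{(z+2\delta)x}\frac{R(\hat\theta,0)}{\delta^2D}\le3\delta+\delta^{-2}\mathrm e^{-\delta x}\le4\delta.$$
So with probability at least $1-6\delta$ we have both $\vartheta\in\Theta$ and
$$\|\hat\theta-\vartheta\|^2\ge\|\vartheta\|^2-2\|\vartheta\|\|\hat\theta\|\ge(z-4\delta)D.$$
Thus $R(\hat\theta,\Theta)\ge(z-10\delta)D$. ∎

Proof of Theorem 2. Write $\psi=\Psi_B(\Theta)$ and fix a small $\delta>0$. We show that $R(\hat\theta,\Theta)\ge(1-\eta-C\delta)\psi$ once $x$ exceeds a threshold depending only on $\delta$ and $n(\cdot)$.

Suppose first that
$$\text{some }t\in\Theta^2\text{ has }|t|\ge(1-3\delta)\psi\text{ and }I(t)\le x. \tag{18}$$
Then $R(\hat\theta,0)\le\psi\mathrm e^{-(1-\eta)x}\le|t|\,\mathrm e^{-(1-\eta-1/x)x}$, and Lemma 5 gives the claim.

Condition (18) holds if $\psi=U_B(\Theta)$. So let $\psi=P(\Theta)$, and choose $\theta\in\Theta$ with $F(\theta^2)\ge(1-\delta)\psi$. Let $N$ be the first index with $S_N>\psi/\delta$ or $v_N>\delta^{29}\psi$.

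If $S_N\le\psi/\delta$, take $N_0$ from Lemma 1(e). Then $\theta^2[N_0]\ge F(\theta^2)-S_{N_0-1}\ge(1-3\delta)\psi$. The mass $(1-3\delta)\psi$ placed at $N_0$ satisfies (18).

It remains to consider $S_N>\psi/\delta$, where we follow Pinsker's Bayesian method [17]. Let $t_k=\min(\theta_k^2,v_k/\delta)$ for $k<N$, and $t_k=0$ otherwise. Obtain $w$ by adding the mass $\theta^2[N]\le2\psi$ spread over $[1,N]$. Then $w[i]\le\theta^2[i]$ for all $i$, and $|w|\le2\psi/\delta^2$. By Lemma 1(d), $F(w)\ge(1-6\delta)\psi$.

Let $s=w^{(\delta\psi)}$. Take independent $\vartheta_k\sim\mathscr N(0,s_k)$ for $k<N$, let $\vartheta_N=\pm\sqrt{s_N}$ with an independent fair sign, and let $\vartheta_k=0$ for $k>N$. The posterior mean of $\vartheta_N$ is $\sqrt{s_N}\tanh(\sqrt{s_N}X_N/v_N)$. Since $|\tanh z|\le|z|$ and $s_N/v_N\le2\delta$, the Bayes risk of this coordinate is at least $(1-3\delta)s_N$. The total Bayes risk is therefore at least
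$$(1-3\delta)F(s)\ge(1-10\delta)\psi.$$

For $k<N$ we have $s_k\le2v_k/\delta$, so $\sum_{k<N}s_k^2\le4\delta^{26}\psi^2$. By Kolmogorov's inequality, the event $\Omega=\{\vartheta^2[i]\le w[i]\text{ for all }i\}$ has probability at least $1-8\delta^{24}$. On $\Omega$ we have $\vartheta\in\Theta$ and $\|\vartheta\|^2\le|w|$.

Project $\hat\theta$ onto the ball of radius $|w|^{1/2}$. This does not increase the loss on $\Omega$. Since $\mathbf E\|\vartheta\|^4\le3|w|^2$, the expected loss of the projected estimator on $\Omega^c$ is at most $C|w|\delta^{12}\le C\delta\psi$. Hence $R(\hat\theta,\Theta)\ge(1-C\delta)\psi$. ∎

**4.3. Proof of Theorem 3.** There is an $\eta\in(0,1)$ such that, for every $n$, some $k$ satisfies $v_k\ge\eta S_k$ and $S_{k-n}>\eta S_k$. Put $l=k-n$ and $V=S_l$. Then, as $n\to\infty$,
$$v_k\ge\eta V,\qquad S_k\le V/\eta,\qquad v_l\le S_k/n=o(V).$$
Let $J=[1,l]$ and $J'=(l,k]$. Let $\Theta_n$ consist of all sequences supported in $J$. Let $\Theta_n'$ consist of those supported in $J\cup J'$ with $\|\theta_{J'}\|^2\le V/4$.

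*Upper bounds for each class.* For $z\in[0,1]$ consider
$$\tilde\theta_z=(X_J,\,zX_{J'},\,0)\,\mathbf I\{\|X_J\|^2>9V/8\}.$$
By the Chebyshev and Cauchy–Schwarz inequalities, $B_n:=R(\tilde\theta_1,0)=o(V)$. Also $R(\tilde\theta_z,0)\le B_n$.

Let $\theta\in\Theta_n'$ and $a=\|\theta_J\|^2$. We check that the indicator adds at most $o(V)$ to the risk, uniformly in $\theta$. If $a\le V/4$, the loss of the zero estimate is at most $V/2$. This exceeds $\|Z_J\|^2$ by at most $\big|V-\|Z_J\|^2\big|$, whose mean is $o(V)$. If $a>V/4$, the loss of the zero estimate is at most $2a$, and by Chebyshev's inequality the indicator vanishes with probability at most $48v_l/a$. Therefore
$$R(\tilde\theta_z,\theta)\le V+z^2V/\eta+(1-z)^2\|\theta_{J'}\|^2+o(V).$$
The unconstrained minimax risk on $\Theta_n$ is $V$. Taking $z=0$ and $z=\eta/(4+\eta)$, we obtain
$$V\le R_{B_n}(\Theta_n)\le V+o(V),\qquad R_{B_n}(\Theta_n')\le V+\frac V{4+\eta}+o(V). \tag{19}$$

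*The two bounds are incompatible.* Suppose that $R(\hat\theta,\Theta_n)\le V+o(V)$ along a subsequence. Give the coordinates $j\in J$ independent priors $\mathscr N(0,nv_j)$. For any fixed $\theta_{J'}$, their Bayes risk is $Vn/(n+1)$. Hence $\mathbf E\hat\theta_k^2=o(V)$ when $\theta_{J'}=0$.

Now change $\theta_k$ to $\sqrt V/2$. The likelihood ratio has second moment at most $\mathrm e^{1/(4\eta)}$. By Cauchy–Schwarz, $\mathbf E|\hat\theta_k|=o(\sqrt V)$ under the new law. Consequently $R(\hat\theta,\Theta_n')\ge V+V/4-o(V)$. Together with (19), this proves the theorem. ∎

**4.4. Proof of Corollary 2 and the remaining calculations.** Put $\bar U=\sup\{|t|:t\in\Theta^2,\ I(t)\le x\}$. We first note that
$$x\to\infty,\quad \log(\bar U/B)\sim x\quad\Longrightarrow\quad U_B\sim\bar U. \tag{20}$$
For the lower bound, multiply a near maximizer by $1-\delta$; this makes $I\le(1-\delta)x$. For the upper bound, let $t$ be feasible for $U_B$ with $|t|=z\bar U$, $z>1$. Convexity gives $I(t)\ge zx$. Thus $zx\le\log z+(1+o(1))x$, and $z\le1+o(1)$.

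Proof of Corollary 2. Let $\psi^\circ=2xv(W)$. The assumption on $E$ gives $W\sim(2/\gamma)\log(1/\varepsilon)$. Hence $\log(\psi^\circ/B)\sim x$, and $\beta_j=d_{W+j}/(2x)\to\beta$ for each fixed $j$.

Averaging $t$ within groups preserves its mass and its membership in $\Theta^2$. It does not increase $I$ or decrease $F$. So take $t$ constant on groups, and write its mass in group $W+j$ as $2xv(W+j)\nu_j$. With $\kappa_j=v(W+j)/v(W)$,
$$\frac{|t|}{\psi^\circ}=\sum_j\kappa_j\nu_j,\qquad \frac{F(t)}{\psi^\circ}=\sum_j\kappa_j\frac{\beta_j\nu_j}{\beta_j+\nu_j},\qquad \frac{I(t)}x=\sum_j\Big(\nu_j-\beta_j\log\big(1+\tfrac{\nu_j}{\beta_j}\big)\Big).$$
The ellipsoid constraint reads $\sum_j\kappa_j\nu_j\,a(W+j)/a(W)\le E$.

Fix $j_0$. The groups with $j>j_0$ carry mass at most $L/a(W+j_0)=O(\psi^\circ\mathrm e^{-\alpha j_0/2})$. For $j<-j_0$ the $\beta_j$ are bounded, and $I(t)\le x$ implies $\nu_j\le2+3\beta_j$ by (9). These groups therefore contribute $O(\psi^\circ\mathrm e^{-\rho j_0/2})$ to $P$ and to $\bar U$. The same truncation bounds hold for $A_\beta$ and $A_\beta'$.

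For $|j|\le j_0$ the variables $\nu_j$ are bounded, and the objectives and constraints converge uniformly to those defining $A_\beta$ and $A'_\beta$. The constraints are convex and vanish at zero. So a feasible point of a truncated problem becomes feasible for its limit, and conversely, after multiplication by $1-o(1)$. Letting $\varepsilon\to0$ and then $j_0\to\infty$ gives
$$\bar U/\psi^\circ=A_\beta(E)+o(1),\qquad P/\psi^\circ=A'_\beta(E)+o(1).$$
As $A_\beta(E)$ stays between positive constants, (8) follows from (20) and Theorems 1 and 2.

Finally, let $f$ be the interpolant in the statement. It is concave and increasing, with $f(0)=0$. If $\sum\nu_j\le1$ and $\sum\mathrm e^{\gamma j}\nu_j\le E$, Jensen's inequality gives $\sum\nu_j\mathrm e^{\rho j}=\sum\nu_jf(\mathrm e^{\gamma j})\le f(E)$. Equality is attained using the two nodes adjacent to $E$. ∎

*The bound in Remark 3.* Let $P(\Theta)\le B$, and let $N$ be the first index with $S_N\ge2B$. For $t\in\Theta^2$, Lemma 1(c) gives $t[N]\le2B$, and (9) gives $\sum_{k<N}t_k\le6B+8BI(t)$. If $I(t)\le\log(|t|/B)$, then $z=|t|/B$ satisfies $z\le8(1+\log z)$. Hence $z\le40$.

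*Example 2.* Here $v(l)=\varepsilon^2\mathrm e^{2\tau l(l+2)}$ and $d_l=(l+1)^2$. If $v_k\ge\eta S_k$, then $k$ is among the first $1/\eta$ indices of its group. The earlier groups have total variance $o(v_k)$, so (2) holds.

Let $\Theta$ be the space of spherical polynomials of degree at most $W$, where $W\to\infty$, and take $B=\varepsilon^2$. The minimax risk is $P(\Theta)\sim d_Wv(W)$. Put $x=2\tau d_W$ and suppose $I(t)\le x$. By (9), the groups below $W$ carry mass $o(v(W))$. By Jensen's inequality, the largest possible mass in group $W$ is $u_\tau d_Wv(W)$. Hence (20) and Theorems 1 and 2 give
$$R(\theta^*,\Theta)\sim R_B(\Theta)\sim\max(1,u_\tau)\,P(\Theta).$$
In particular, adaptation costs nothing asymptotically exactly when $\tau\le(1-\log2)/4$.
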